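\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\rea}[1]{\mathbb{R}^{#1}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Unified Force and Motion Adaptive Control of Damped Flexible Manipulators with Full Dynamics and Unknown Unilateral Contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, the unified force and motion theorem of de Cos and Acosta is extended, with a new controller, from pseudo-static error kinematics to the full dynamics of a manipulator with damped flexible modes. The compliant contact may be unilateral, nonlinear and of unknown geometry. The controller is continuous and uses no model of inertia, damping or contact. It needs the kinematics and a compact convex set containing the unknown stiffness and gravity parameters in its interior. For all adaptation gains and initial conditions, the errors are bounded, the estimates converge and the velocities tend to zero. For convex elastic contact and a feasible force, the errors tend to zero globally under explicit lower bounds on the link stiffness, in two cases. The first is a uniformly full-rank actuated Jacobian, where the bound is independent of the contact. The second covers revolute arms and needs only one regular configuration whose pose is close enough to the target and the initial reference; there the bound depends on the contact force over the workspace.
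\end{abstract}

\maketitle

\section{Introduction}

Lightweight arms with flexible links are attractive for contact tasks because their compliance softens impacts. The same compliance makes them underactuated, and ties the tip position to loads and stiffnesses that are seldom known.

Three lines of work address this difficulty: i) inverse kinematics and two-time-scale designs \cite{SV00,SV01}, which adapt parallel force/position control \cite{CSV} to flexible arms; ii) energy-based regulators \cite{DS,AOH,AOP}, which treat the full dynamics but use the true potential energy; and iii) learning or adaptation, such as iterative tip positioning in free space \cite{DP}. Among recent results, \cite{Kirner} proves global tracking with uncertain joint stiffness, for one motor per link, known inertia and no contact. The global regulators of \cite{Pustina} concern the actuated coordinates of soft robots, and \cite{Grasp} studies force regulation in coupled gripper--object dynamics.

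The closest work is that of de Cos and Acosta \cite{dCA}. Their Theorem~1 asserts global boundedness and asymptotic stability of the force and position errors with unknown link and contact stiffnesses. It concerns a first-order model that omits the inertia and the effect of the deflection on the force. The contact is a bilateral linear spring with known normal, so impacts and loss of contact lie outside the model. The rank hypotheses cannot hold everywhere on a revolute arm, and a further one on the estimated Jacobian is needed (Remark~\ref{rem:gap}).

Here the same objective is met, by a different controller, for the Euler--Lagrange equations. We borrow the statically equivalent deflection of Albu-Sch\"affer, Ott and Hirzinger \cite{AOH}, the force-driven reference of \cite{dCA}, and standard filtered least squares \cite{IS}. The new ingredient is the way they are coupled. The estimator fits only the statics, so the inertial forces disturb it, and its updates in turn inject energy into the arm. Weighting the data by the distance already travelled by the estimate makes that energy finite, with no small-gain condition.

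Under Assumptions A1--A3 below (chiefly known kinematics, damped flexible modes, a known parameter set and passive compliant contact), the contributions are:
\begin{itemize}
\item[C1.] Global boundedness for the full dynamics, with any number of impacts and no excitation. The errors vanish under a rank condition imposed only at large times, in the region where the model is left unmodified. For convex contact and a suitable design, zero error is also stable (Theorem~\ref{th:main}).
\item[C2.] Convergence from every initial state, for convex elastic contact and sufficiently stiff links. With a uniformly full-rank actuated Jacobian, one controller serves all such environments in which the force is feasible (Corollary~\ref{cor:rank}). For revolute arms, one regular configuration near the task and a bound on the contact force replace the rank condition (Theorem~\ref{th:rev}). Both results also hold for rate-controlled pseudo-static arms with known gravity and a Lipschitz deflection map (Corollary~\ref{cor:static}).
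\item[C3.] A description of the final position in those cases. In particular, a position reference compatible with the force demand is reached exactly, whatever collisions occur on the way (Corollary~\ref{cor:unify}).
\end{itemize}
We know of no earlier global force regulation result for this dynamic model in which inertia, link stiffness and a unilateral contact law are all unknown.

Section~2 sets up the model, Section~3 contains the controller and the main theorem, Section~4 derives the global convergence results, and Section~5 concludes.

\medskip
\noindent\textbf{Notation:} $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced one. We put $\smin(A):=\min_{|v|=1}|A^\top v|$, which is positive exactly when $A$ has full row rank. The operators $\col$ and $\diag$ stack blocks. For functions of $\theta$ and of parameters, $\nabla$ is the gradient in $\theta$. The letter $c$ denotes positive constants, independent of time, that may change from line to line. Derivatives of Lipschitz signals are understood almost everywhere. Acronym: EE, End-Effector.

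\section{Background and framework}

Let $\theta:=\col(\gamma,\delta)$ collect the actuated coordinates $\gamma\in\rea{N}$ and the deflections $\delta\in\rea{M}$. The EE pose is a known function $q(\theta)=\col(p,\alpha)\in\rea{S}$, with position $p\in\rea{S_p}$ and possibly empty orientation $\alpha$. Its Jacobian is $J=(J_\gamma\ \ J_\delta)$, with position rows $J_p=(J_{p,\gamma}\ \ J_{p,\delta})$. If the EE exerts a force $f$, then
\begin{equation}
B(\theta)\ddot\theta+C(\theta,\dot\theta)\dot\theta+D\dot\theta+\nabla U(\theta,a)=u-J_p^\top f,\qquad u:=\col(\tau,0). \label{eq:dyn}
\end{equation}
Here $T:=\frac12\dot\theta^\top B\dot\theta$ is the kinetic energy and $C\dot\theta=\dot B\dot\theta-\partial_\theta T$. This is the model from which \cite{dCA} starts, with damping added.

\begin{itemize}
\item[A1.] The map $q$ is $C^2$ with bounded first and second derivatives. The matrix $B=B^\top>0$ is $C^2$, and $B$, $B^{-1}$ and the first derivatives of $B$ are bounded. The matrix $D=\diag(D_\gamma,D_\delta)$ is constant, with $D_\gamma\ge0$ and $D_\delta>0$.
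\item[A2.] $U(\theta,a)=\frac12\delta^\top K(a)\delta+G(\theta,a)$, where $K=K^\top$ and $G$ are known affine functions of $a\in\rea{m}$. For each parameter value, $G$ is $C^2$ and bounded together with its first and second derivatives. The true $a$ satisfies $K(a)>0$ and is interior to a known compact convex set $\mathcal A$.
\end{itemize}
The controller measures $\theta$, $\dot\gamma$ and $f$. It uses neither $B$, $D$ nor $\dot\delta$.

\subsection{Force and motion modeling}

Fix a reference force $f_r$. The unknown contact law is
\begin{equation}
f=\nabla\Phi(p)+f_d(p,\dot p). \label{eq:contact}
\end{equation}
Define $\Psi(p):=\Phi(p)-f_r^\top p$ and $Z:=\{p:\nabla\Phi(p)=f_r\}$.
\begin{itemize}
\item[A3.] The maps $\nabla\Phi$ and $f_d$ are locally Lipschitz, $f_d(p,0)=0$ and $v^\top f_d(p,v)\ge0$. Moreover, at least one of the following holds:
\begin{itemize}
\item[(a)] the map $p(\theta)$ is bounded, as for a revolute arm;
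\item[(b)] the contact is convex and elastic and the force is feasible, that is, $\Phi$ is convex, $f_d=0$ and $Z\neq\emptyset$.
\end{itemize}
\end{itemize}
In both cases $\Psi(p(\theta))$ is bounded below. Case (b) includes the law $f=K_e(p-p_s)$ of \cite{dCA}. It also includes unilateral walls $f=k\max\{0,n^\top(p-p_s)\}^{\mu}n$ with unknown $k>0$, $\mu\ge1$ and $p_s$, when $f_r$ is a nonnegative multiple of $n$. Case (a) also admits nonconvex potentials and Hunt--Crossley damping.

Let $q_r=\col(p_r,\alpha_r)$, where $\alpha_r$ is constant and $p_r$ is a controller state that starts at the commanded position. As in \cite{dCA}, the errors are
\[
e:=q_r-q,\qquad \eta:=f_r-f,\qquad x:=\col(e,\eta).
\]

Write $U(\theta,a)=U_0(\theta)+a^\top\phi(\theta)$ and $Y:=(\partial\phi/\partial\theta)^\top$. The signal $y:=u-J_p^\top f-\nabla U_0$ is available, and with $\pi:=B\dot\theta$ equation \eqref{eq:dyn} becomes
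\begin{equation}
y-Ya=\dot\pi-\partial_\theta T+D\dot\theta. \label{eq:reg}
\end{equation}
The estimator will treat the right-hand side as a disturbance.

\begin{rem}\label{rem:gap}
The rank hypotheses of \cite[Theorem~1]{dCA} do not suffice for its conclusion. Take $N=M=S=S_p=1$, $p=\gamma+\delta$ and no gravity, so that they hold. In the notation of that paper $J_{fg}=\col(1,0,0)$, and the estimate $\hat\Theta=\col(1,0,0)$ gives $\hat J_T=0$. Every state with $\xi=\eta=0$ is then an equilibrium, whatever $e$ is. Henshaw \cite{Henshaw} describes the same stall for adaptive Jacobian-transpose control.
\end{rem}

\section{Unified control strategy}

Choose $K_P=\diag(k_pI,K_\alpha)>0$ and let $\Lambda(e):=\sqrt{1+e^\top K_Pe}-1$. This function is convex, its Hessian is bounded and $|\nabla\Lambda|\le\|K_P\|^{1/2}$. For an estimate $\hat a\in\mathcal A$, define the virtual potential
\begin{equation}
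\cP(\theta):=U(\theta,\hat a)+f_r^\top p(\theta)-\Lambda(q_r-q(\theta))+\Xi(\theta), \label{eq:P}
\end{equation}
where the arguments $\hat a$ and $q_r$ are omitted. The design term $\Xi\in C^2$ is called \emph{admissible} if $\Xi(\gamma,0)$ is bounded above, its first and second derivatives are bounded wherever $\delta$ is bounded, and, for some $\lambda>0$,
\begin{equation}
\partial_\delta^2\cP\ge\lambda I\qquad\text{for all }\theta,\ q_r\text{ and }\hat a\in\mathcal A. \label{eq:convex}
\end{equation}
Then $\cP(\gamma,\cdot)$ has a unique minimiser $z$. It satisfies $|z|\le|\partial_\delta\cP(\gamma,0)|/\lambda$, so it is uniformly bounded. By \eqref{eq:convex} and the bounds on the mixed derivatives, $z$ is globally Lipschitz in $(\gamma,\hat a,q_r)$. Put
\[
\hat\theta:=\col(\gamma,z),\qquad h:=\nabla\Lambda(e),\qquad \hat h:=\nabla\Lambda(q_r-q(\hat\theta)),
\]
and let $h_p$, $\hat h_p$ be the position components. The control law is
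\begin{subequations}\label{eq:control}
\begin{align}
\tau&=\partial_\gamma\cP(\hat\theta)-K_D\dot\gamma, \label{eq:tau}\\
\dot p_r&=k_r\kappa\,\eta,\qquad \kappa:=\max\big\{0,\min\{-\eta^\top h_p,\,-\eta^\top\hat h_p\}\big\}. \label{eq:pr}
\end{align}
\end{subequations}
Thus the reference moves only while the position feedback opposes the force demand. With $\Pi$ the Euclidean projection onto $\mathcal A$, the adaptive laws are
\begin{subequations}\label{eq:adapt}
\begin{align}
\dot Y_f&=\nu(Y-Y_f),\qquad \dot y_f=\nu(y-y_f),\qquad \epsilon:=Y_fb-y_f,\\
\dot b&=-\Gamma\big(wY_f^\top\epsilon+b-\hat a\big),\qquad \hat a:=\Pi(b),\qquad \dot\Gamma=-w\Gamma Y_f^\top Y_f\Gamma,\\
\dot s&=|\dot b|,\qquad w:=\frac{\chi(x)}{(1+s)^3},
\end{align}
\end{subequations}
with $s(0)=0$ and $\Gamma(0)=\Gamma_0$. The gains $K_D,\Gamma_0$ are symmetric positive definite and $k_r,\nu>0$. The function $\chi$ is locally Lipschitz, takes values in $[0,1]$ and is positive for $x\ne0$; examples are $1$ and $|x|^4/(1+|x|^4)$. The closed loop is an autonomous, locally Lipschitz system.

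\begin{rem}
The choice $\Xi=0$ is admissible when the link stiffness dominates the loads (Section~4), a condition of the type used in \cite{DS,AOH}. Suppose instead that, without $\Xi$, the bound \eqref{eq:convex} holds only for $\gamma$ in a possibly empty set $\mathcal G$ and $|\delta|\le\delta_0$. Take $\Xi=\rho[\psi_1(\gamma)|\delta|^2+\psi_2(|\delta|^2)]$ with $C^2$ functions $\psi_i\ge0$. Let $\psi_1$ equal $1$ off $\mathcal G$ and be bounded with its first two derivatives. Let $\psi_2$ be convex and zero near $0$, with $\psi_2'\ge1$ on $[\delta_0^2,\infty)$. Then $\partial_\delta^2\Xi\ge0$ everywhere and $\partial_\delta^2\Xi\ge2\rho I$ outside that region. So $\Xi$ is admissible for large $\rho$, and $\nabla\Xi=0$ wherever $\psi_1=\psi_2=0$. In particular, admissible terms exist for every $f_r$ and $K_P$.
\end{rem}

\subsection{Main stability result}

Let $\bar K\in\rea{M\times M}$ and $\bar L\in\rea{M\times N}$ be the averages, over the segment from $\hat\theta$ to $\theta$, of the Jacobians of $\partial_\delta\cP$ with respect to $\delta$ and $\gamma$. Then $\bar K\ge\lambda I$ and
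\begin{equation}
\nabla\cP(\theta)-\nabla\cP(\hat\theta)=\col(\bar L^\top,\bar K)(\delta-z). \label{eq:secant}
\end{equation}
The counterpart of the flexible Jacobian of \cite{dCA} is
\[
\bar J:=J_\gamma(\theta)-J_\delta(\theta)\bar K^{-1}\bar L.
\]
We also define $d:=y_f-Y_fa$ and
\[
E:=T+\cP(\theta)-\cP(\hat\theta)+\Psi(p)+\Lambda(e)-\Xi(\theta).
\]

\begin{thm}[Force control with full dynamics]\label{th:main}
Consider \eqref{eq:dyn}--\eqref{eq:contact} under A1--A3, with the feedback \eqref{eq:control}--\eqref{eq:adapt}, any gains and an admissible $\Xi$.
\begin{itemize}
\item[(i)] Every solution exists for all $t\ge0$. The signals $x,\dot\theta,\delta,p_r,\tau$ and all states of \eqref{eq:adapt} are bounded, $\hat a$ has finite total variation, and $\dot\theta\to0$.
\item[(ii)] $x(t_k)\to0$ for every sequence $t_k\to\infty$ along which $\nabla\Xi(\theta)=0$ and $\smin(\bar J)$ is bounded away from zero.
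\item[(iii)] Suppose also that $\Phi$ is convex, $Z\ne\emptyset$, $\Xi\le0$ and $\chi(x)=o(|x|^2)$ as $x\to0$. Normalise $\Phi$ so that $\min\Psi=0$, and put $\iota:=E(0)+|b(0)-a|+|d(0)|$. There are $c,\iota_0>0$, uniform for $p_r(0)$ in a bounded set, such that $\iota\le\iota_0$ implies
\[
|x|^2+|\dot\theta|^2+|\delta-z|^2+|b-a|\le c\,\iota\qquad\text{for all }t\ge0.
\]
\end{itemize}
\end{thm}

In (iii) we have $E\ge0$, with equality exactly when $\dot\theta$, $x$, $\delta-z$ and $\Xi(\theta)$ vanish. So (iii) expresses stability of zero error, for arbitrary adaptation gains.

\begin{proof}
We work on the maximal interval of existence. There $\frac{d}{dt}\Gamma^{-1}=wY_f^\top Y_f$, so $0<\Gamma\le\Gamma_0$.

\smallskip\noindent[Step 1: energy].
Let $\mathcal H:=T+U(\theta,a)+\Phi(p)-\cP(\hat\theta)$. From \eqref{eq:dyn} and $\partial_\delta\cP(\hat\theta)=0$,
\begin{align*}
\tfrac{d}{dt}(T+U+\Phi)&=\dot\gamma^\top\tau-\dot\theta^\top D\dot\theta-\dot p^\top f_d,\\
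\tfrac{d}{dt}\cP(\hat\theta)&=\dot\gamma^\top\partial_\gamma\cP(\hat\theta)+\phi(\hat\theta)^\top\dot{\hat a}-\hat h_p^\top\dot p_r.
\end{align*}
By \eqref{eq:pr}, $\hat h_p^\top\dot p_r\le-k_r\kappa^2$. Also $|\dot{\hat a}|\le\dot s$, and $\phi(\hat\theta)$ is uniformly bounded because $z$ is. Hence, with $c_0,c_1>0$ independent of the initial state,
\begin{equation}
\dot{\mathcal H}\le-c_0|\dot\theta|^2-k_r\kappa^2+c_1\dot s. \label{eq:Hdot}
\end{equation}
Since $\cP(\hat\theta)\le\cP(\gamma,0)$, $G$ is bounded, and $q$ and $\Lambda$ are globally Lipschitz,
\[
\mathcal H\ge T+\tfrac12\delta^\top K(a)\delta-c(1+|\delta|)+\Psi(p)+\Lambda(e)-\Xi(\gamma,0).
\]
The terms $\Psi(p)$ and $-\Xi(\gamma,0)$ are bounded below. Integrating \eqref{eq:Hdot} therefore gives
\begin{equation}
|\dot\theta|^2+|\delta|^2+|e|+|\Xi(\gamma,0)|+\int_0^t\big(|\dot\theta|^2+\kappa^2\big)\le c\,(1+s(t)). \label{eq:energy}
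\end{equation}

\smallskip\noindent[Step 2: the estimate travels a finite distance].
By \eqref{eq:reg}, the signal $d_1:=d-\nu\pi$ obeys
\[
\dot d_1=-\nu d_1+\nu\big(D\dot\theta-\nu\pi-\partial_\theta T\big).
\]
The input is at most $c(|\dot\theta|+|\dot\theta|^2)$ in norm and the filter has finite $L^2$ gain. Thus, with $c$ independent of the initial state,
\begin{equation}
F(t):=\int_0^t|d|^2\le c\Big(|d(0)|^2+|\dot\theta(0)|^2+\int_0^t\big(|\dot\theta|^2+|\dot\theta|^4\big)\Big). \label{eq:F}
\end{equation}
As $s$ is nondecreasing, \eqref{eq:energy} yields $F\le c_2(1+s)^2$ for some constant $c_2$. Integration by parts then gives
\begin{equation}
\int_0^tw|d|^2\le\frac{F(t)}{(1+s(t))^3}+3\int_0^t\frac{F\dot s}{(1+s)^4}\le4c_2. \label{eq:key}
\end{equation}

Let $\tilde b:=b-a$, and let $\mathcal A$ contain the ball of radius $r_a>0$ about $a$. We have $(b-\hat a)^\top(\hat a-a')\ge0$ for all $a'\in\mathcal A$. Taking $a'$ on that ball in the direction of $b-\hat a$ shows that $\tilde b^\top(b-\hat a)\ge r_a|b-\hat a|$. Since $Y_f\tilde b=\epsilon+d$, the function $W:=\tilde b^\top\Gamma^{-1}\tilde b$ satisfies
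\begin{align*}
\dot W&=w|\epsilon+d|^2-2w(\epsilon+d)^\top\epsilon-2\tilde b^\top(b-\hat a)\\
&\le w|d|^2-w|\epsilon|^2-2r_a|b-\hat a|.
\end{align*}
Consequently,
\begin{equation}
\int_0^t\big(w|\epsilon|^2+2r_a|b-\hat a|\big)\le\mathcal I(t):=W(0)+\int_0^tw|d|^2. \label{eq:LS}
\end{equation}
Taking traces in the equation for $\Gamma$ gives $\int_0^tw\|\Gamma Y_f^\top\|^2\le\operatorname{Tr}\Gamma_0$. By the Cauchy--Schwarz inequality,
\begin{equation}
s(t)\le\sqrt{\mathcal I(t)\operatorname{Tr}\Gamma_0}+\frac{\|\Gamma_0\|}{2r_a}\,\mathcal I(t). \label{eq:s}
\end{equation}
By \eqref{eq:key}, $\mathcal I$ is bounded. Hence so are $s$ and the left-hand side of \eqref{eq:energy}.

\smallskip\noindent[Step 3: proof of (i)].
Under A3(a), $p$ and $e$ are bounded, hence so is $p_r$. Under A3(b), for every $p^*\in Z$,
\begin{equation}
\tfrac{d}{dt}\tfrac12|p_r-p^*|^2=k_r\kappa\big[\eta^\top(p_r-p)+\eta^\top(p-p^*)\big]\le0. \label{eq:fejer}
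\end{equation}
Indeed, $h_p$ is a positive multiple of $p_r-p$, so the first term in brackets is negative when $\kappa>0$. The second is nonpositive because $\eta=\nabla\Phi(p^*)-\nabla\Phi(p)$ and $\Phi$ is convex. So $p_r$ and $p$ are again bounded.

It follows that $f,\tau,Y,y$, the filter states and $\ddot\theta$ are bounded, while $\gamma$ and $\Gamma^{-1}$ grow at most linearly. The solution is therefore global. The signals $\dot\theta$, $x$, $\kappa$ and $\epsilon$ are bounded and Lipschitz in time. By \eqref{eq:energy}, \eqref{eq:LS} and Barbalat's lemma,
\begin{equation}
\dot\theta\to0,\qquad\kappa\to0,\qquad\chi(x)|\epsilon|^2\to0. \label{eq:limits}
\end{equation}
The total variation of $\hat a$ is at most $\sup s$, which proves (i).

\smallskip\noindent[Step 4: proof of (ii)].
The signal $b-\hat a$ is convergent and integrable, so it tends to zero. Up to the vanishing terms containing $K_D\dot\gamma$ and $f_d$, the signal $y$ equals
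\[
y^\circ:=\nabla\cP(\hat\theta)-J_p^\top\nabla\Phi(p)-\nabla U_0(\theta),
\]
and $|\dot y^\circ|\le c(|\dot\theta|+\kappa+\dot s)$. Thus $y_f-y^\circ$ solves a stable linear equation whose input is a vanishing signal plus an integrable one. Hence $y_f-y\to0$, and likewise $Y_f-Y\to0$. The static residual
\[
r:=Y\hat a-y=\nabla U(\theta,\hat a)+J_p^\top f-u
\]
therefore satisfies $r-\epsilon\to0$. By \eqref{eq:limits} and the boundedness of $x$,
\begin{equation}
r(t_k)\to0\quad\text{whenever }t_k\to\infty\text{ and }\inf_k|x(t_k)|>0. \label{eq:res0}
\end{equation}
Put $\omega:=h+\col(\eta,0)$. Since $u=\nabla\cP(\hat\theta)-\col(K_D\dot\gamma,0)$, equations \eqref{eq:P} and \eqref{eq:secant} give
\begin{equation}
r=\col(\bar L^\top,\bar K)(\delta-z)-J^\top\omega-\nabla\Xi(\theta)+\col(K_D\dot\gamma,0). \label{eq:res}
\end{equation}

Suppose (ii) fails, and pass to a subsequence on which $|x|$ is bounded away from zero. The matrices $\bar L$ and $\bar K^{-1}$ are bounded. Along the subsequence, the two block rows of \eqref{eq:res} therefore yield
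\[
\delta-z-\bar K^{-1}J_\delta^\top\omega\to0,\qquad\bar J^\top\omega\to0.
\]
The rank condition forces $\omega\to0$, and then $\delta-z\to0$ and $\hat h-h\to0$. So $h_p$ and $\hat h_p$ both equal $-\eta+o(1)$, and $\kappa=|\eta|^2+o(1)$. By \eqref{eq:limits}, $\eta\to0$. Hence $h\to0$ and $e\to0$, a contradiction.

\smallskip\noindent[Step 5: proof of (iii)].
In this step the constants depend on the initial state only through the bound on $p_r(0)$. We have
\[
E=\mathcal H+(\hat a-a)^\top\phi(\theta),\qquad E\ge T+\tfrac\lambda2|\delta-z|^2+\Psi(p)+\Lambda(e).
\]
Let $X(t):=\sup_{[0,t]}E+\int_0^t|\dot\theta|^2$. Take $\iota<1$ and consider times at which $X\le1$. Then $\dot\theta$, $\delta$, $e$ and $\phi(\theta)$ lie in fixed bounded sets. So does $p$, by A3(a) or \eqref{eq:fejer}. Since $|\hat a-a|\le|b-a|\le\iota+s$, integrating \eqref{eq:Hdot} gives $X\le c(\iota+s)$.

A nonnegative function with locally Lipschitz gradient satisfies $|\nabla\Psi|^2\le c\Psi$ on bounded sets. Moreover $|f_d|\le c|\dot\theta|$ and $e^\top K_Pe=\Lambda(\Lambda+2)$, so $|x|^2\le cE$. Hence $w\le X(t)\beta(X(t))$ on $[0,t]$, for a fixed bounded nondecreasing function $\beta$ with $\beta(0^+)=0$. By \eqref{eq:F}, $F\le c(\iota^2+X)$, and so $\mathcal I\le c\iota^2+cX^2\beta(X)$. With \eqref{eq:s} we obtain, for some $c_3\ge1$,
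\[
X+s\le c_3\iota+c_3X\sqrt{\beta(X)}.
\]
Choose $X_0\in(0,1]$ with $c_3\sqrt{\beta(X_0)}\le1/2$, and let $\iota_0:=X_0/(4c_3)$. Initially $X<X_0$, and while $X\le X_0$ we get $X+s\le2c_3\iota\le X_0/2$. By continuity this bound holds for all $t$, which proves (iii).
\end{proof}

\begin{cor}[Unifying property]\label{cor:unify}
In Theorem~\ref{th:main} assume A3(b), and consider a solution with $x\to0$. Then $\alpha\to\alpha_r$ and $p\to p_\infty\in Z$, with
\[
|p_\infty-p_r(0)|\le2\operatorname{dist}(p_r(0),Z).
\]
If $p_r(0)\in Z$, the reference never moves. If $\Phi$ depends only on $n^\top p$ for a unit vector $n$, then $p_\infty$ is the point of $Z$ closest to $p_r(0)$.
\end{cor}

\begin{proof}
This is the usual Fej\'er monotonicity argument \cite{BC}. Since $x\to0$, any cluster point $p_\infty$ of the bounded signal $p_r$ lies in $Z$. By \eqref{eq:fejer} with $p^*=p_\infty$, both $p_r$ and $p$ converge to it. Taking for $p^*$ the projection of $p_r(0)$ onto $Z$ gives the bound. Inequality \eqref{eq:fejer} also shows that $p_r$ is constant once it belongs to $Z$.

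In the last case, $Z=\{p:n^\top p\in I_Z\}$ for a closed interval $I_Z$, and $\eta$ is parallel to $n$. So $p_r$ moves on a line parallel to $n$, tends to $Z$, and cannot pass the nearest point of $Z$ on that line.
\end{proof}

\begin{rem}
With $f_r=0$ and $p_r(0)$ in free space, this is position control, unaffected by intermediate collisions. With $f_r$ normal to a flat wall, it is force control at the commanded tangential position. The control law is the same in both cases.
\end{rem}

\section{Global regulation results}

We now replace the condition on the trajectory in Theorem~\ref{th:main}(ii) by conditions that can be checked beforehand. Let $k_{\min}$ be the smallest eigenvalue of $K$ over $\mathcal A$, and let $j:=\sup\|J\|$. Let $\ell_1$ and $\ell_2$ bound the norms of the gradient and Hessian in $\theta$ of
\[
G(\theta,\hat a)+f_r^\top p(\theta)-\Lambda(q_r-q(\theta)),
\]
over all $\theta$, $q_r$ and $\hat a\in\mathcal A$. These constants do not involve $B$, $D$ or the contact law. If $\Xi$ depends only on $\gamma$ and $\lambda:=k_{\min}-\ell_2>0$, then \eqref{eq:convex} holds and $\|\bar L\|\le\ell_2$. Therefore
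\begin{equation}
|z|\le\ell_1/\lambda,\qquad\|\bar J-J_\gamma(\theta)\|\le j\ell_2/\lambda. \label{eq:close}
\end{equation}

\subsection{Uniform rank scenario (any contact stiffness)}

\begin{cor}[Global regulation]\label{cor:rank}
Assume A1, A2 and A3(b). Suppose that $\smin(J_\gamma)\ge\sigma_0>0$ everywhere and
\[
k_{\min}>\ell_2\,(1+j/\sigma_0).
\]
Then the feedback \eqref{eq:control}--\eqref{eq:adapt} with $\Xi=0$ gives $x\to0$ from every initial state. If $\chi(x)=o(|x|^2)$, the stability estimate of Theorem~\ref{th:main}(iii) also holds.
\end{cor}

\begin{proof}
By \eqref{eq:close}, $\smin(\bar J)\ge\sigma_0-j\ell_2/\lambda>0$. Apply Theorem~\ref{th:main}.
\end{proof}

For example, take a planar flexible arm with an actuated revolute joint, carried by a horizontal two-axis table. Then $J_\gamma$ contains a $3\times3$ unit triangular block with bounded entries, so the rank condition holds.

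\subsection{Revolute scenario (no rank condition on the trajectory)}

On a revolute arm each component of $p$ is periodic in $\gamma$ and so has critical points. Hence $J_{p,\gamma}$ loses rank somewhere. We use $\Xi$ to prevent the arm from settling at such configurations, although it may still pass through them.

Let $L_J>0$ be a Lipschitz constant of $J$, and let $\gamma_0$ satisfy $\sigma_0:=\smin(J_\gamma(\gamma_0,0))>0$. Set $R:=\sigma_0/(6L_J)$ and choose
\[
\bar\omega\ge\|K_P\|^{1/2}+\sup_\theta|f_r-\nabla\Phi(p(\theta))|.
\]
Take a $C^1$ function $g$ that is zero on $[0,R]$, positive on $(R,\infty)$ and equal to $3j\bar\omega$ on $[2R,\infty)$. Define
\begin{equation}
\Xi(\theta):=-\int_0^{|\gamma-\gamma_0|}g(\mu)\,d\mu \label{eq:funnel}
\end{equation}
and
\[
\varepsilon_1:=\frac{j(\ell_1+j\bar\omega)}{\lambda},\qquad
\varepsilon_2:=\frac{L_J(\ell_1+j\bar\omega)+j\ell_2}{\lambda}.
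\]

\begin{thm}[Global regulation of revolute arms]\label{th:rev}
Assume A1, A2, both A3(a) and A3(b), and $\lambda=k_{\min}-\ell_2>0$. For some $p^*\in Z$, let
\[
\Delta:=|q(\gamma_0,0)-\col(p^*,\alpha_r)|+|p_r(0)-p^*|,
\]
and suppose that
\begin{equation}
\Delta+\varepsilon_1+4R\varepsilon_2<\frac{\sigma_0^2}{8L_J}. \label{eq:cond}
\end{equation}
Then, under the feedback \eqref{eq:control}--\eqref{eq:adapt} with \eqref{eq:funnel}, $\theta$ is bounded and $x\to0$ from every initial state of the arm and the estimator. If $\chi(x)=o(|x|^2)$, the stability estimate of Theorem~\ref{th:main}(iii) also holds.
\end{thm}

Whenever $\Delta<\sigma_0^2/(8L_J)$, a purely kinematic margin, condition \eqref{eq:cond} holds for all sufficiently large $k_{\min}$.

\begin{proof}
The term \eqref{eq:funnel} is admissible and nonpositive, so Theorem~\ref{th:main} applies. By \eqref{eq:energy}, $|\Xi|$ is bounded along the solution, hence so is $\gamma$.

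Suppose that $x\not\to0$. Choose $t_k\to\infty$ along which $(\theta,\hat a,q_r)$ converges to a point with $x\neq0$. All quantities below are evaluated at that point. Put $v:=\gamma-\gamma_0$. By \eqref{eq:limits}--\eqref{eq:res},
\begin{equation}
\kappa=0,\qquad\bar K(\delta-z)=J_\delta^\top\omega,\qquad\bar J^\top\omega=g(|v|)\frac{v}{|v|}, \label{eq:rest}
\end{equation}
where the last expression is zero for $|v|\le R$. Since $|\omega|\le\bar\omega$, equations \eqref{eq:close} and \eqref{eq:rest} give $|\delta|\le(\ell_1+j\bar\omega)/\lambda$. Hence
\begin{equation}
|q(\theta)-q(\gamma,0)|\le\varepsilon_1,\qquad\|\bar J-J_\gamma(\gamma,0)\|\le\varepsilon_2. \label{eq:eps}
\end{equation}
Condition \eqref{eq:cond} implies $\varepsilon_2<3\sigma_0/16$. So $\|\bar J\|\le2j$ and $g(|v|)\le2j\bar\omega$, which forces $|v|<2R$. It follows that
\begin{equation}
\smin(\bar J)\ge\sigma_0-L_J|v|-\varepsilon_2>0. \label{eq:sig}
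\end{equation}

\smallskip\noindent[Case $|v|\le R$].
By \eqref{eq:rest} and \eqref{eq:sig}, $\omega=0$ and $\delta=z$. Then $\hat h_p=h_p=-\eta$, so $|\eta|^2=\kappa=0$ and $h=0$. This contradicts $x\ne0$.

\smallskip\noindent[Case $R<|v|<2R$].
Here $\omega\ne0$. As a function of $q=\col(p,\alpha)\in\rea{S}$, the sum $\Lambda(q_r-q)+\Psi(p)$ is convex and coercive, and its gradient at $q(\theta)$ is $-\omega$. A minimiser has the form $q^\circ=\col(p^\circ,\alpha_r)$, and convexity gives
\[
\omega^\top(q(\theta)-q^\circ)\le0.
\]
At the minimiser, $p_r-p^\circ$ is a positive multiple of $\nabla\Psi(p^\circ)$. Therefore $(p_r-p^\circ)^\top(p^\circ-p^*)\ge0$. Together with \eqref{eq:fejer}, this gives $|p^\circ-p^*|\le|p_r-p^*|\le|p_r(0)-p^*|$, and so $|q^\circ-q(\gamma_0,0)|\le\Delta$. Taylor's formula gives
\[
|J_\gamma(\gamma,0)v-q(\gamma,0)+q(\gamma_0,0)|\le\tfrac12L_J|v|^2.
\]
Combining these facts with \eqref{eq:rest} and \eqref{eq:eps},
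\begin{align*}
\smin(\bar J)\,|\omega|\,|v|\le g(|v|)\,|v|=\omega^\top\bar Jv
&\le\omega^\top\big(\bar Jv-q(\theta)+q^\circ\big)\\
&\le|\omega|\big(\Delta+\varepsilon_1+\varepsilon_2|v|+\tfrac12L_J|v|^2\big).
\end{align*}
Dividing by $|\omega|$ and using \eqref{eq:sig},
\[
\sigma_0|v|-\tfrac32L_J|v|^2\le\Delta+\varepsilon_1+4R\varepsilon_2.
\]
The left-hand side increases on $[R,2R]$ and equals $\sigma_0^2/(8L_J)$ at $R$. This contradicts \eqref{eq:cond}.
\end{proof}

\subsection{Pseudo-static scenario (rate-controlled arms)}

In \cite{dCA} the input is $\dot\gamma$, gravity is known and the deflections are in static equilibrium. That setting is covered too, with the effect of the deflection on the force retained.

\begin{cor}[Rate control]\label{cor:static}
Let $G$ be known and $f_d=0$. Replace \eqref{eq:dyn} by $\delta=\bar\delta(\gamma)$, where $\bar\delta$ is a globally Lipschitz solution, unknown to the controller, of $\partial_\delta U+J_{p,\delta}^\top f=0$. Compute $\tau:=\partial_\gamma G+J_{p,\gamma}^\top f$ from the measurements and command
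\[
\dot\gamma=K_D^{-1}\big(\partial_\gamma\cP(\hat\theta)-\tau\big),
\]
keeping \eqref{eq:pr} and \eqref{eq:adapt}. Then Theorems~\ref{th:main} and \ref{th:rev} and Corollaries~\ref{cor:unify} and \ref{cor:rank} hold without the hypotheses on $B$ and $D$. In Theorem~\ref{th:main}(iii), $T=0$ and the term $|\dot\theta|^2$ is omitted.
\end{cor}

\begin{proof}
Equations \eqref{eq:dyn} and \eqref{eq:tau} hold identically with $B=C=D=0$. Since $|\dot\theta|\le c|\dot\gamma|$, inequality \eqref{eq:Hdot} is unchanged, and \eqref{eq:energy} holds without its first term. In Steps 2 and 5, $\dot d=-\nu d$ gives $F\le|d(0)|^2/(2\nu)$ in place of \eqref{eq:F}. In Step 3, the formula for $\dot\gamma$ shows that it is bounded and then that it is Lipschitz in time, so Barbalat's lemma applies to $\dot\gamma$. The remaining arguments are unchanged.
\end{proof}

By the contraction principle, such a map $\bar\delta$ exists when $p(\theta)$ is bounded and $K(a)$ is large enough.

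\section{Conclusions}

A single continuous adaptive controller has been given for the force and motion regulation of damped flexible manipulators. It is analysed on the full dynamics with unknown, possibly unilateral contact, yet it uses only a static model of the arm. Under A1--A3, the errors are bounded for all gains and initial states. For convex elastic contact they converge globally under the conditions of Corollary~\ref{cor:rank} or Theorem~\ref{th:rev}.

Those conditions require stiff enough links, and we do not claim that the soft prototype of \cite{dCA} meets them. For softer arms, convergence is proved only under the condition of Theorem~\ref{th:main}(ii). The estimates need not tend to the true parameters. Convergence rates, robustness to sensor noise and experiments are not addressed.

\begin{thebibliography}{99}
\bibitem{AOH} A. Albu-Sch\"affer, C. Ott, G. Hirzinger, Constructive energy shaping based impedance control for a class of underactuated Euler--Lagrange systems, IEEE Int. Conf. on Robotics and Automation, 2005.
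\bibitem{AOP} A. Albu-Sch\"affer, C. Ott, F. Petit, Energy shaping control for a class of underactuated Euler--Lagrange systems, IFAC Symp. on Robot Control, 2012.
\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.
\bibitem{CSV} S. Chiaverini, B. Siciliano, L. Villani, Force/position regulation of compliant robot manipulators, IEEE Trans. Automat. Control 39 (1994).
\bibitem{dCA} C. R. de Cos, J. \'A. Acosta, Unified force and motion adaptive-integral control of flexible robot manipulators, arXiv:2309.10199, 2023.
\bibitem{DP} A. De Luca, S. Panzieri, End-effector regulation of robots with elastic elements by an iterative scheme, Int. J. Adapt. Control Signal Process. 10 (1996).
\bibitem{DS} A. De Luca, B. Siciliano, Regulation of flexible arms under gravity, IEEE Trans. Robot. Automat. 9 (1993).
\bibitem{Henshaw} C. G. Henshaw, Force/torque-based kinematic adaptation for robotic manipulation tasks, arXiv:2608.21592, 2026.
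\bibitem{IS} P. A. Ioannou, J. Sun, Robust Adaptive Control, Prentice Hall, 1996.
\bibitem{Kirner} A. Kirner, G. Zambella, I. Kova\v{c}evi\'c, H. H\"oppner, J.-H. Ryu, C. Ott, Adaptive control of motor-position-controlled flexible joint robots with uncertain joint stiffness, arXiv:2607.14177, 2026.
\bibitem{Grasp} Nonlinear contact force regulation in coupled Euler--Lagrange systems: Application to robotic grasping, arXiv:2612.10730, 2026.
\bibitem{Pustina} P. Pustina, E. Shahabi, D. Feliu-Talegon, A. De Luca, C. Della Santina, Collocated shape regulation for soft robots, arXiv:2609.27469, 2026.
\bibitem{SV00} B. Siciliano, L. Villani, Parallel force and position control of flexible manipulators, IEE Proc. Control Theory Appl. 147 (2000).
\bibitem{SV01} B. Siciliano, L. Villani, An inverse kinematics algorithm for interaction control of a flexible arm with a compliant surface, Control Eng. Pract. 9 (2001).
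\end{thebibliography}

\end{document}
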